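# A local–global principle for forms in many variables over real function fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider systems of $r$ forms of one degree $d$ whose coefficients are rational functions on a real algebraic set of dimension $n$. The singular cone of the system is assumed to have codimension at least an explicit number depending only on $d$, $r$ and $n$. We prove that Lyusternik's theorem then holds in the incomplete space of rational functions: a rational approximate solution, sufficiently accurate relative to the conditioning of the system, lies near an exact rational solution. In particular, if the algebraic set is compact and nonsingular, and the codimension assumption holds at each of its points, then every continuous nonsingular solution is a uniform limit of rational ones. The degree may be even and $n$ is arbitrary. The proof starts from a second-order necessary condition that requires no normality.

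## 1. Problem statement

Let $X$ be an irreducible algebraic set over $\mathbb R$ of dimension $n\ge1$, and let $K$ be its field of rational functions. For forms $P_1,\dots,P_r$ of degree $d\ge2$ in $u$ variables with coefficients in $K$, we study the problem

$$
(P)\qquad P(x)=(P_1(x),\dots,P_r(x))=0,\qquad x\in K^u,\quad x\neq0. \tag{1}
$$

A solution of (P) gives a real zero at almost every point of $X$. Our aim is to pass in the opposite direction, from real solvability to solvability in $K$. Successive approximations do not achieve this, since their limit need not be rational.

Let $\Omega$ be the set of nonsingular points of $X$. Functions on $\Omega$ are semialgebraic unless stated otherwise. They are defined, and relations between them hold, outside a subset of dimension less than $n$. By the theorems of Artin and Pfister [11], every nonnegative element of $K$ is a sum of $2^n$ squares in $K$.

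We write $|\cdot|$ for the Euclidean norm, and $\|P\|$ for the norm of the vector of coefficients of $P$. We put $q(w)=\sum w_i^2$, also for complex $w$. The covering constant of a real linear operator $A$ is

$$
\operatorname{cov}A=\min_{|\lambda|=1}|A^T\lambda|.
$$

It equals the distance from $A$ to the nonsurjective operators.

The singular cone of a system of forms is

$$
\operatorname{Sing}P=\{x:\ P(x)=0,\ \operatorname{rank}P'(x)<r\}.
$$

It is always taken over an algebraic closure of the field of coefficients. Put

$$
\nu=n+r+1,\qquad m_1=4^n+(d+1)r\nu,\qquad
m_\delta=(r+1)\,\delta^n m_{\delta-1}^{\delta-1}+1\quad(2\le\delta\le d).
$$

For fixed $d$ and $r$, the number $m_d$ grows exponentially with $n$. Our assumption on the system is

$$
\operatorname{codim}\operatorname{Sing}P\ge m_d. \tag{2}
$$

For instance, it holds for every nonsingular system in at least $m_d$ variables.

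Let $\mathcal D$ be the set of systems with real constant coefficients that violate (2). It contains $0$. It is algebraic, because the dimension of a cone is upper semicontinuous in the coefficients of its equations. Under (2), the function

$$
\mu=\operatorname{dist}(P/\|P\|,\mathcal D)
$$

therefore satisfies $0<\mu\le1$. It need not be bounded away from zero.

For a nonzero $x\in K^u$, define two more functions on $\Omega$:

$$
\eta=\frac{|P(x)|}{\|P\|\,|x|^d},\qquad
\kappa=\frac{\operatorname{cov}P'(x)}{\|P\|\,|x|^{d-1}}.
$$

Fix a number $C=C(d,r,u)\ge1$ that bounds the first and second derivatives of all real systems of norm one on the ball of radius $2$.

**Definition 1.1.** A nonzero vector $x\in K^u$ is an *approximate solution* of (P) if

$$
\kappa>0,\qquad 8C^3\eta\le\mu\kappa^3. \tag{3}
$$

Condition (3) involves real points only. Every nonsingular solution of (P) satisfies it.

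## 2. Main result

**Theorem 2.1. (Rational Lyusternik theorem)** *Assume (2), and let $x$ be an approximate solution of (P). Then (P) has a nonsingular solution $x^*\in K^u$ such that*

$$
|x^*-x|\le\frac{3\,|P(x)|}{\operatorname{cov}P'(x)}. \tag{4}
$$

Below, $P_\omega$ is the real system obtained by evaluating the coefficients at $\omega\in X$.

**Corollary 2.2. (Local–global principle)** *Let $X$ be compact and nonsingular, and let the coefficients of $P$ be regular on $X$. Let $z:X\to\mathbb R^u$ be any continuous mapping, not necessarily semialgebraic, such that*

$$
P_\omega(z(\omega))=0,\qquad \operatorname{rank}P'_\omega(z(\omega))=r\qquad\forall\omega\in X.
$$

*Suppose that $P_\omega$ satisfies (2) for every $\omega\in X$, except possibly at finitely many points near which $z$ is of class $C^\infty$. Then $z$ is a uniform limit of solutions of (P). In particular, (P) is solvable.*

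**Corollary 2.3.** *Let $Q$ be a real form of degree $d$ that takes a positive value and satisfies (2) with $r=1$. Then every $f\in K$ lying between two positive constants equals $Q(x)$ for some vector $x$ over $K$.*

**Remark 1.** For odd $d$, Lang [8] proved that (P) is solvable if $u>rd^n$. He conjectured the same in all degrees for function fields that admit no ordering. Beraldo [4] recently proved this conjecture over $\mathbb R$. Our field $K$ does admit orderings, so a condition at the real points is unavoidable when $d$ is even.

For $n=1$, the approximation of sections of rationally connected fibrations is studied by Benoist and Wittenberg [3] and by Wu [12], and we claim no priority in that case. For $n=2$, Benoist [2] proved that quadratic forms of signature zero in more than four variables are isotropic. To our knowledge, no local–global principle for general forms of even degree $d\ge4$ was known when $n\ge2$.

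Corollary 2.2 is an analogue of Birch's theorem over $\mathbb Q$ [5], and (2) is a condition of Birch's type. Corollary 2.3 was known for sums of squares [11] and of higher even powers [13].

**Remark 2.** The exponential growth in $n$ is necessary. Let $X=(\mathbb{RP}^1)^n$ and $a_i=(2+t_i^2)/(1+t_i^2)$. Consider

$$
P=x_0^d-\sum_{I\ne0}a^I x_I^d,\qquad I\in\{0,\dots,d-1\}^n.
$$

Every $P_\omega$ is nonsingular, and there is a continuous nowhere vanishing solution. The $a_i$ are local parameters at the complex point $t_1=\dots=t_n=\sqrt{-2}$. For the corresponding valuation of rank $n$, the nonzero terms of $P(x)$ have distinct values modulo $d$. Hence (P) has no solution, and $m_d$ cannot be replaced by $d^n$.

We do not claim that $m_d$ is optimal. Also, the solutions in Corollary 2.2 are bounded, but may have points of indeterminacy.

## 3. Proof of the main result

We lower the degree by cutting the solution set with spheres. This follows Morin's method of projection from a linear subspace [10], see also [7]. A real hypersurface need not contain a line, so we replace the subspace by a quadric without real points.

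The quadric is found by the penalty method in the form used by Arutyunov and Pereira [1]. The second-order condition is taken on the kernel of the constraint derivative at a penalized minimum, and no normality is needed. Summing second variations over a family is a device of Lawson and Simons [9]. Beraldo's proof also starts from a criterion for real polynomial mappings to have nontrivial zeros [4, Lemma 2], and we claim no priority for the next statement.

**Theorem 3.1.** *Let $F$ be a $C^2$ mapping between Euclidean spaces with $F(0)=0$. Suppose that for every $x$ there are vectors $v_1,\dots,v_l$, not all zero, such that*

$$
F'(x)v_j=0\quad\forall j,\qquad \sum_jF''(x)[v_j,v_j]=0. \tag{5}
$$

*Then $F$ has a zero on the unit sphere.*

**Proof.** Otherwise, for large $i$, the function $\varphi(x)=i|F(x)|^2-|x|^2$ is positive on the sphere. Since $\varphi(0)=0$, its minimum over the unit ball is attained at an interior point $x$. By (5),

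$$
0\le\sum_j\varphi''(x)[v_j,v_j]=-2\sum_j|v_j|^2<0,
$$

a contradiction. ∎

**Theorem 3.2.** *Let $\gamma_1,\dots,\gamma_s$ be forms on $K^m$ of degrees between $2$ and $\delta$, and let $m>s\delta^nl^{\delta-1}$. Then there is a nonzero $m\times l$ matrix $Y$ over $K$ such that every $\gamma_i(Yt)$ is divisible by $q(t)=t_1^2+\dots+t_l^2$.*

**Proof.** Let $E_N\subset K$ be the real span of all products of at most $N$ coefficients of the forms. For large $N$, $\dim E_N$ is a polynomial in $N$ of degree at most $n$. We can therefore fix $N$ with

$$
m\dim E_N>s\,l^{\delta-1}\dim E_{\delta N+1}. \tag{6}
$$

For $Y\in E_N^{m\times l}$, let $F(Y)$ be the tuple of classes of $\gamma_i(Yt)$ in $K[t]/(q)$. This is a real polynomial mapping with values in a finite-dimensional space.

Fix $Y$. For $y\in E_N^m$, each $\gamma_i'(Yt)y$ is a form in $t$ with at most $l^{\delta-1}$ coefficients, all in $E_{\delta N+1}$. By (6), these forms all vanish for some $y\ne0$. Let $v_j$ be the matrix with $y$ in column $j$ and zeros elsewhere. Then $F'(Y)v_j=0$, and

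$$
\sum_j\gamma_i''(Yt)[t_jy,t_jy]=q(t)\,\gamma_i''(Yt)[y,y].
$$

Thus (5) holds, and Theorem 3.1 applies. ∎

We must also control the singularities of the sections. For an $r$-tuple $f$ of complex forms, put

$$
\Sigma(f)=\{w:\ q(w)=0,\ f(w)=0,\ \operatorname{rank}(q,f)'(w)\le r\}.
$$

The homogeneous part of degree $j$ of a polynomial mapping $g$ is denoted by $g_j$.

**Lemma 3.3.** *Let $g:\mathbb C^m\to\mathbb C^r$ have degree at most $\delta$, where $\delta\ge2$, and let $\dim\Sigma(g_\delta)\le\sigma$. Let $J$ be a real $m\times l$ matrix such that $J^TJ=I$ and $g_\delta(Jw)=q(w)h(w)$ for a tuple of forms $h$. Suppose that*

$$
m-l\ge\nu,\qquad l>\sigma+2r+1+\nu.
$$

*For $z\in\mathbb C^m$, put*

$$
y=(I-JJ^T)z,\qquad f_y(w)=g_\delta'(Jw)y+g_{\delta-1}(Jw).
$$

*Then, for all $z$ outside an algebraic set of codimension greater than $\nu$,*

$$
\dim\Sigma(f_y)\le\sigma+r\nu,\qquad (q,g)'(z)J\ \text{ is surjective}. \tag{7}
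$$

**Proof.** Both conditions are Zariski open, jointly in $(g,J,z)$.

Consider the first one. Let $W=\operatorname{Ker}J^T\subset\mathbb C^m$ and $S=\{w:Jw\in\Sigma(g_\delta)\}$. The cone $S$ contains $0$ and has dimension at most $\sigma$.

Take $w\notin S$ with $q(w)=0$. Then $(q,g_\delta)'(Jw)$ is surjective. It maps $\operatorname{Im}J$ onto the line spanned by $(1,h(w))$, and its first component vanishes on $W$. Hence $g_\delta'(Jw)W=\mathbb C^r$. It follows that

$$
(w,y)\mapsto(q(w),f_y(w))
$$

is a submersion at each of its zeros in $(\mathbb C^l\setminus S)\times W$. By the Bertini–Sard theorem, this remains true when $y$ is restricted to a general affine subspace $\Lambda\subset W$ of dimension $\nu$.

Let $y_1,\dots,y_\nu$ span the directions of $\Lambda$, and let $y\in\Lambda$. At a point of $\Sigma(f_y)\setminus S$, the vectors $g_\delta'(Jw)y_i$ cannot all vanish, since the submersion property would then fail. Their components are $r\nu$ forms in $w$ of positive degree. Therefore $\dim\Sigma(f_y)\le\sigma+r\nu$.

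So a general $\Lambda$ misses the set where the first condition fails. That set consequently has codimension greater than $\nu$.

The second condition fails at $z$ exactly when

$$
J^T\nabla(\lambda_0q+\langle\lambda,g\rangle)(z)=0 \tag{8}
$$

for some $(\lambda_0,\lambda)\ne0$. Fix such a multiplier. If $\lambda=0$, then (8) defines a set of codimension $l$. Otherwise, let $\psi$ be the part of degree $\delta$ of $\lambda_0q+\langle\lambda,g\rangle$. The equations $\nabla\psi=0$, $q=0$, $g_\delta=0$ define a subset of $\Sigma(g_\delta)$. Thus

$$
\dim\{J^T\nabla\psi=0\}\le\sigma+r+1+m-l.
$$

By homogenization, the same bound holds for the solutions of (8). The multipliers form a projective space of dimension $r$. Hence the second condition fails in codimension at least $l-\sigma-2r-1>\nu$. ∎

**Proof of Theorem 2.1.** There are four stages. Stage I introduces a class of systems on spheres and an approximation statement for them. Stage II proves that statement in degree one, and Stage III carries out the induction on the degree. Stage IV returns to problem (P).

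**STAGE I.** Fix $\Delta\in K$ with $0<\Delta\le1/2$. A vector function $p$ is *moderate* if $|p|\le\Delta^{-M}$ for some $M$. Constant factors can always be absorbed into powers of $\Delta$.

For moderate $p$, let $T$ be the closure of the set of points $(p(\omega),1/\Delta(\omega))$. Here $\omega$ ranges over a dense open semialgebraic subset of $\Omega$ on which both functions are continuous. The choice of this subset does not affect $T$. The first components of the points of $T$ are the *limit values* of $p$.

The limit values form a semialgebraic set of dimension at most $n$, and satisfy every closed relation satisfied by $p$. If $p'$ is also moderate, each limit value of $p$ extends to one of $(p,p')$. We use two facts.

(a) *A closed semialgebraic set $B$ contains no limit value of $p$ if and only if $\operatorname{dist}(p,B)\ge\Delta^M$ for some $M$.*

The inequality clearly excludes limit values from $B$. Conversely, if there are none in $B$, then $1/\operatorname{dist}(\cdot,B)$ is continuous and semialgebraic on the closed set $T$. It therefore has polynomial growth [6, Proposition 2.6.2].

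(b) *Let $B_p\subset\mathbb R^k$ be a semialgebraic family of sets having codimension greater than $n$ for every limit value $p$. Then the union of these sets over all limit values is nowhere dense.*

Indeed, the union is semialgebraic of dimension less than $k$.

For a positive $c\in K$, we call the vectors in $\sqrt c\,K^m$ *$c$-rational*. Put $\sigma_\delta=n+(d-\delta)r\nu$.

A *system of degree $\delta$* is a polynomial mapping

$$
G=(q-\rho,\,g):\mathbb R^{m_\delta}\to\mathbb R^{r+1},\qquad \deg g\le\delta,
$$

whose coefficients are moderate functions on $\Omega$, with the following properties.

1. We have $\rho\in K$ and $g(\sqrt c\,w)=\theta\gamma(w)$, where $c\in K$ is positive, $\theta$ is a positive function, and $\gamma\in K[w]^r$.
2. Every limit value $f$ of $g_\delta$ satisfies $\dim\Sigma(f)\le\sigma_\delta$.

A moderate vector function $z$ is a *regular solution* if $G(z)=0$, if $\operatorname{cov}G'(z)\ge\Delta^M$ for some $M$, and if, for every $L$, some $c$-rational vector lies within $\Delta^L$ of $z$. We shall prove:

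$(A_\delta)$ *For every regular solution $z$ of a system of degree $\delta$, and every $L$, there is a $c$-rational solution within $\Delta^L$ of $z$.*

We need one more fact. A subspace $V\subset K^m$ is identified with the family of real subspaces that it defines.

(c) *Let $z$ be a regular solution with $\operatorname{cov}(G'(z)|_V)\ge\Delta^M$. For every $L$ there is an $L'$ with the following property. If $z_0$ is $c$-rational and $|z_0-z|\le\Delta^{L'}$, then $z_0+V$ contains a regular solution within $\Delta^L$ of $z$.*

To prove this, enlarge $M$ so that $\Delta^{-M}$ bounds $G'$ and $G''$ on the unit ball about $z$. For large $L'$,

$$
|G(z_0)|\le\Delta^{L'-M},\qquad \operatorname{cov}(G'(z_0)|_V)\ge\Delta^{M+1}.
$$

Proposition A of the Appendix then applies pointwise, with convergence ratio at most $\Delta$. The limit is semialgebraic by its uniqueness. The iterates are $c$-rational, since the factor $\theta$ cancels in the iteration. This proves (c).

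**STAGE II.** We prove $(A_1)$. Let $g(w)=Aw+b$, and let $a$ be the zero of $g$ of least norm. This vector is $c$-rational. We have

$$
z=a+v,\qquad v\in\operatorname{Ker}A,\qquad |v|^2=\rho-|a|^2\in K.
$$

The first row of $G'(z)$ is at distance $2|v|$ from the span of the other rows. Hence $|v|$ is bounded below by a power of $\Delta$.

Given $L\ge1$, choose a $c$-rational $v_0\in\operatorname{Ker}A$ with $|v_0-v|\le\Delta^L|v|$. Put $v_1=(1-\Delta^L)v_0$. Then

$$
\tau=|v|^2-|v_1|^2\in K,\qquad 0<\tau\le4\Delta^L|v|^2.
$$

The subspace $\operatorname{Ker}A\cap v_1^\perp$ is defined over $K$ and has dimension at least $m_1-r-1>4^n$. Apply Theorem 3.2 to the restriction of $q$ to it, with $s=1$, $\delta=2$ and $l=2^n$. We obtain a nonzero matrix $Y$ with columns in this subspace and $Y^TY=c'I$. Necessarily $c'>0$.

By the theorems of Artin and Pfister, $\tau/(cc')=q(t)$ for some $t\in K^{2^n}$. Thus

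$$
a+v_1+\sqrt c\,Yt
$$

is a $c$-rational solution. Its distance from $z$ is at most $5\Delta^{L/2}|v|$. Since $v$ is moderate and $L$ is arbitrary, $(A_1)$ follows.

**STAGE III.** Let $2\le\delta\le d$, and assume $(A_{\delta-1})$. Take a system of degree $\delta$ and a regular solution $z$. Write $m=m_\delta$ and $l=m_{\delta-1}$.

Apply Theorem 3.2 to $q$ and the $r$ components of $\gamma_\delta$. As above, $Y^TY=c'I$ with $c'>0$. The matrix $J=Y/\sqrt{c'}$ satisfies

$$
J^TJ=I,\qquad g_\delta(Jw)=q(w)h(w).
$$

The coefficients of $h$ are moderate, since division by $q$ is a linear operation on its multiples. Moreover, $m>2l\ge l+\nu$, and

$$
\sigma_\delta+2r+1+\nu\le(d+1)r\nu<l.
$$

Therefore Lemma 3.3 applies to every limit value of $p=(g,J)$. Let $B$ be the real algebraic set of pairs $(p,z)$ for which (7) fails, with $\sigma=\sigma_\delta$. Its fibres $B_p$ over the limit values have codimension greater than $\nu$.

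We first move the solution away from $B$. Let $V$ be the row space of $G'$ at a $c$-rational vector sufficiently close to $z$. It is defined over $K$ and has dimension $r+1$. Also, $\operatorname{cov}(G'(z)|_V)$ is bounded below by a power of $\Delta$.

Fix $L$, and take $L'$ from (c). Choose a $c$-rational $z_1$ close to $z$, and a large integer $j$, so that

$$
z_0=(I+\Delta^ja)z_1
$$

lies within $\Delta^{L'}$ of $z$ for every constant real $m\times m$ matrix $a$ of norm at most one. Since $2|z|\ge\operatorname{cov}G'(z)$, we may assume that $z_1$ has no zero limit value.

Consider a limit value of the tuple consisting of $p$, $z_1$, $\Delta$ and the orthogonal projector onto $V$. At this value, $a\mapsto z_0$ is an affine surjection, and $B_p+V$ has codimension greater than $\nu-r-1=n$. By (b), we can choose one small $a$ such that $z_0\notin B_p+V$ at all these limit values.

Now (c) gives a regular solution $z'\in z_0+V$ within $\Delta^L$ of $z$. No limit value of $(p,z')$ belongs to $B$. By (a), for some $M$,

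$$
\operatorname{dist}((p,z'),B)\ge\Delta^M,\qquad
\operatorname{cov}(G'(z')J)\ge\Delta^M. \tag{9}
$$

Next we make the component orthogonal to $\operatorname{Im}J$ rational. Apply (c) to $z'$, with $V=\operatorname{Im}Y$ and a sufficiently close $c$-rational initial vector. We obtain a regular solution

$$
z''=y+Jw'',\qquad J^Ty=0,\qquad |z''-z'|\le\Delta^{L+M+1},
$$

where $y$ is $c$-rational. By (9), no limit value of $(p,z'')$ belongs to $B$.

Define $\widetilde G=(q-\widetilde\rho,\widetilde g)$ on $\mathbb R^l$ by

$$
\widetilde\rho=\rho-|y|^2,\qquad
\widetilde g(w)=g(y+Jw)-(q(w)-\widetilde\rho)h(w).
$$

The terms of degree $\delta$ in $\widetilde g$ cancel, and its part of degree $\delta-1$ is $f_y$. Thus (7) gives property 2 with $\sigma_{\delta-1}=\sigma_\delta+r\nu$. Property 1 holds with $cc'$ in place of $c$ and the same $\theta$, because

$$
J\sqrt{cc'}\,w=\sqrt c\,Yw,\qquad
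h(\sqrt{cc'}\,w)=\theta\,\frac{\gamma_\delta(Yw)}{cc'\,q(w)}.
$$

Hence $\widetilde G$ is a system of degree $\delta-1$.

The vector $w''=J^Tz''$ is a regular solution of it. Indeed, $J^T$ takes $c$-rational vectors to $cc'$-rational ones. Furthermore, $\widetilde G'(w'')$ is obtained from $G'(z'')J$ by subtracting moderate multiples of the first row from the others.

By $(A_{\delta-1})$, there is a $cc'$-rational zero $w^*$ of $\widetilde G$ within $\Delta^L$ of $w''$. Then $y+Jw^*$ is a $c$-rational zero of $G$ within $3\Delta^L$ of $z$. This proves $(A_\delta)$.

**STAGE IV.** Let $x$ satisfy (3). If $P(x)=0$, there is nothing to prove. Otherwise, put

$$
\Delta=\eta^2\in K,\qquad \bar P=P/\|P\|,\qquad e=x/|x|.
$$

Since $\kappa\le C$ and $\mu\le1$, condition (3) gives

$$
\eta\le\tfrac18,\qquad \eta/\kappa\le\tfrac18,\qquad
\mu,\kappa\ge\Delta,\qquad C\eta/\kappa^2\le\tfrac14\Delta^{1/6}. \tag{10}
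$$

Apply Proposition A to $\bar P$ at $e$. It gives a zero $\hat e$ and iterates $e_j=x_j/|x|$, with $x_j\in K^u$, such that

$$
|\hat e-e|\le2\eta/\kappa,\qquad |e_j-\hat e|\le\Delta^{j/6},\qquad
\operatorname{cov}\bar P'(\hat e)\ge\kappa/2.
$$

By (10), at every limit value of $(\bar P,e,\hat e)$, the system $\bar P$ satisfies (2) and $\bar P'(\hat e)$ is surjective.

Let $m=m_d$ and $w^0=(1,0,\dots,0)\in\mathbb R^m$. At a fixed limit value, we claim that all $u\times m$ matrices $A$ outside a set of codimension greater than $n$ satisfy

$$
\dim\Sigma(\bar P\circ A)\le n,\qquad
\bar P'(\hat e)A\ \text{ is surjective on }(w^0)^\perp. \tag{11}
$$

The second condition fails in codimension $m-r>n$.

For the first, fix a complex $w\ne0$ with $q(w)=0$, and consider the complex matrices $A$ for which $w\in\Sigma(\bar P\circ A)$. Those with $Aw\in\operatorname{Sing}\bar P$ have codimension at least $m$. For the others, $Aw$ is a nonsingular zero of $\bar P$, which is a condition of codimension $r$. In addition, $\bar P'(Aw)A$ must fail to be surjective on a complement of $w$ in $\operatorname{Ker}q'(w)$. This complement has dimension $m-2$, and $A$ can be prescribed on it independently of $Aw$. The additional codimension is therefore $m-r-1$.

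In both cases the total codimension is at least $m-1$, which is the dimension of the cone $q=0$. So the set of these pairs $(A,w)$ has dimension at most $um$. The matrices whose fibre has dimension greater than $n$ consequently have codimension greater than $n$. The claim follows.

Now take $A=(A_1e,\dots,A_me)$, where the $A_i$ are constant real $u\times u$ matrices. Since $|e|=1$, the linear mapping $(A_i)\mapsto A$ is surjective at every limit value. By (b), we can fix the $A_i$ so that (11) holds at all limit values. Then

$$
G_j(w)=\bigl(q(w)-1,\ \bar P(e_j+A(w-w^0))\bigr)
$$

is a system of degree $d$, with $c=1$ and $\theta=\|P\|^{-1}|x|^{-d}$. Its coefficients are bounded uniformly in $j$. By (11) and (a), there is an $M$ such that, for all large $j$,

$$
\operatorname{cov}G_j'(w^0)\ge\Delta^M,\qquad |G_j(w^0)|\le C\Delta^{j/6}.
$$

Given $L$, Proposition A thus provides, for large $j$, a regular solution of $G_j=0$ within $\Delta^L$ of $w^0$. By $(A_d)$, there is a solution $w\in K^m$ within $2\Delta^L$ of $w^0$. Put

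$$
x^*=x_j+\sum_i(w_i-w_i^0)A_ix\in K^u.
$$

Then $P(x^*)=0$.

Since $\eta/\kappa\ge\Delta/C$, the distance from $x^*/|x|$ to $\hat e$ is at most $\eta/\kappa$ for large $L$ and $j$. This gives (4). Finally, by (10),

$$
\operatorname{cov}\bar P'(x^*/|x|)\ge\kappa-3C\eta/\kappa>0.
$$

Hence $x^*$ is nonzero and nonsingular. ∎

**Proof of Corollary 2.2.** The function $\mu$ is continuous and semialgebraic on $X$. It vanishes only at the exceptional points $\omega_i$, so (2) holds over $K$. By the Łojasiewicz inequality, $\mu$ is bounded below by a positive multiple of

$$
\varphi(\omega)=\prod_i|\omega-\omega_i|^{2k}
$$

for some $k$. If there are no exceptional points, we take $\varphi=1$.

Matching Taylor expansions at the $\omega_i$, write $z=z_0+\varphi z_1$ with $z_0$ polynomial and $z_1$ continuous. Choose a polynomial mapping $x_1$ with $|x_1-z_1|\le\varepsilon$, and put $x=z_0+\varphi x_1$. As $\varepsilon\to0$, the function $\kappa$ stays bounded away from zero, while $\eta\le\mathrm{const}\cdot\varepsilon\varphi$. Thus (3) holds for small $\varepsilon$, and (4) gives the assertion. ∎

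**Proof of Corollary 2.3.** Let $0<a\le f\le b$, and put $P=Q(x)-fx_0^d$. For every $s\in[a,b]$, the singular cone of $Q(x)-sx_0^d$ is $\operatorname{Sing}Q\times\{0\}$. Hence $\mu$ is bounded away from zero.

Choose a real vector $e$ with $Q(e)=1$, and a polynomial $\varphi$ close to $s^{1/d}$ on $[a,b]$. At $(x,x_0)=(\varphi(f)e,1)$, the function $\kappa$ is bounded away from zero, and $\eta$ is as small as we wish. Theorem 2.1 gives a solution $(x^*,x_0^*)$ with $x_0^*\ne0$. Then $f=Q(x^*/x_0^*)$. ∎

## 4. Appendix

The following standard form of the Newton–Lyusternik iteration was used above. Let $G:\mathbb R^m\to\mathbb R^k$ be of class $C^2$, let $V\subset\mathbb R^m$ be a subspace, and let $z_0\in\mathbb R^m$.

**Proposition A.** *Suppose that*

$$
|G(z_0)|\le\eta,\qquad \operatorname{cov}(G'(z_0)|_V)\ge\kappa>0,
$$

*that $\|G''\|\le C$ on the ball of radius $2\eta/\kappa$ about $z_0$, and that $\alpha=C\eta/\kappa^2\le1/4$. Let $N:\mathbb R^k\to V$ be the Moore–Penrose right inverse of $G'(z_0)|_V$. Then the iterates $z_{j+1}=z_j-NG(z_j)$ converge to the unique zero $z$ of $G$ in $\{z_0+N\tau:|\tau|\le2\eta\}$, and*

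$$
|z-z_j|\le(2\alpha)^j\,\frac{2\eta}{\kappa},\qquad
\operatorname{cov}(G'(z)|_V)\ge\frac\kappa2.
$$

**Proof.** We have $\|N\|\le1/\kappa$. On the ball $|\tau|\le2\eta$, the mapping $\tau\mapsto\tau-G(z_0+N\tau)$ has derivative

$$
\bigl(G'(z_0)-G'(z_0+N\tau)\bigr)N,
$$

whose norm is at most $2\alpha\le1/2$. Its value at the origin has norm at most $\eta$. It is therefore a contraction of this ball into itself, which gives existence, uniqueness and the first estimate. The second follows from $\|G'(z)-G'(z_0)\|\le2C\eta/\kappa\le\kappa/2$. ∎
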